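\documentclass[preprint,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{conj}{Conjecture}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sq}{\mathrm{sq}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\av}[1]{\langle #1\rangle}
\journal{~}
\begin{document}
\begin{frontmatter}
\title{An infinite hierarchy of computational thresholds for estimating mixed memberships in multi-layer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Mixed memberships in a multi-layer network are usually estimated from the sum of the adjacency matrices or from the sum of their squares. We determine how many layers an efficient method needs for each fixed multi-layer mixed membership stochastic block model, apart from the classical case in which the mean layer already determines the memberships. The answer depends on one explicit number $\kappa\in\{2,3,\ldots,\infty\}$, the number of edges of a layer that must be examined together. Suppose there are $n$ nodes and of order $m$ expected edges per layer. For $m\leq1$, estimation is possible with about $n/m^{2}$ layers, but the threshold for efficient estimation is $\min\{n/m^{\kappa},n^{2}/m^{2}\}$. Every value of $\kappa$ occurs already with two communities. For $1\leq m\leq n$ the hierarchy collapses to two cases: the information-theoretic limit $n/m$ is attained if $\kappa$ is finite, and the threshold is $n^{2}/m^{2}$ otherwise. One polynomial-time algorithm, given only the number of communities, attains all these thresholds without logarithmic loss, and we bound its per-node error. We match the thresholds by computing the exact limiting risk of low-degree polynomials, which is an integer between consecutive thresholds. Under the noisy 4-XOR conjecture, the hierarchy is strict for all polynomial-time algorithms. Estimators built on the sum and the sum of squares always need order $n^{2}/m^{2}$ layers.
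\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
A multi-layer network records several kinds of ties among the same nodes \citep{kivela}. A layer may be a social platform, a traded product or a window of time. The finer the description, the more layers there are and the fewer edges each one has. When a stream of messages is cut into short windows, for example, a window may hold only one or two edges, and the pattern of communication may change from window to window. Such a layer says almost nothing by itself, so everything depends on how the layers are combined.

Community detection looks for groups of nodes that are shared by the layers. When a node may belong to several groups, the standard model is the mixed membership stochastic block model \citep{airoldi}. Its parameters can be estimated by finding an eigenspace and then the vertices of a simplex in it \citep{mao}.

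Consider $n$ nodes, $L$ layers and edge probabilities of order $\rho$. The sum of the adjacency matrices was studied by \citet{han} and \citet{paul}. It works when $n\rho L$ is large, provided that the layers do not cancel. \citet{leilin} showed that a debiased sum of squares tolerates cancellation if $n\rho\sqrt{L}$ is large. \citet{qing} introduced three such methods for mixed memberships, called SPSum, SPDSoS and SPSoS, compared them, and recommended the debiased squares. \citet{lzz} found a two-block model in which recovery is possible when $n\rho L\to\infty$ but low-degree tests need $n\rho\sqrt L\gtrsim1$, up to logarithms. They assumed $n^{2}\rho\to\infty$ and asked for a method that reaches the information-theoretic limit in general models. \citet{agterberg} obtained the analogous worst-case limits for common subspaces under Gaussian noise. \citet{park} treated mixed memberships with layer-specific degree parameters by embedding each layer separately.

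However, a worst-case barrier does not say which models are hard, or how the layers of a given model should be combined. This paper answers both questions, including for layers so sparse that their own parameters cannot be estimated. The main contributions are as follows.
\begin{itemize}
\item We attach to each model an \emph{aggregation order} $\kappa$, defined through the moments of its connectivity matrices. We give one polynomial-time algorithm that succeeds as soon as a typical node has many edges in layers with at least $\kappa$ edges, or $n\rho\sqrt L\to\infty$ (Theorem \ref{thmAlg}). An exponential-time variant reaches the information-theoretic limit, which answers the question of \citet{lzz} for the models considered here.
\item We compute the limiting risk of low-degree polynomials between the thresholds (Theorem \ref{thmLD}). This shows that the condition on $\kappa$ is needed. When $n^{2}\rho\geq1$, there is a computational gap exactly for the models with $\kappa=\infty$. When $n^{2}\rho\to0$, there are infinitely many different thresholds.
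\item For every finite $\kappa\geq3$ we give a two-community model whose threshold holds against all polynomial-time algorithms, with no logarithmic gap, under the noisy 4-XOR conjecture (Theorem \ref{thmXOR}).
\item We prove that when $n\rho\sqrt L\to0$, the three aggregates of \citet{qing} together reveal no more about a node than the mean layer does (Theorem \ref{thmInfo}). In the simulation design of that paper they then reveal nothing, although $\kappa=2$ and our algorithm succeeds on much sparser networks.
\end{itemize}

Several ideas are borrowed. \citet{yuxi} showed that weight vectors which are not orthogonal to any latent factor reduce tensor completion to matrix problems. Our weights are learned from the data, and they cannot be estimated accurately layer by layer. Learning a subspace in stages is familiar from staircase results in regression \citep{abbe,damian}. The refinement step adapts weak regularity \citep{frieze,alonnaor}, and using the cut norm to avoid logarithms follows \citet{guedon}. The polynomial lower bound uses the cumulant method of \citet{schramm}; see \citet{fusohn} for recent low-degree estimation bounds in hypergraph and tensor models. The polynomial upper bound uses long chains as in \citet{hopkins} and extension counts as in \citet{spencer}.

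Section \ref{sec2} defines the model and its aggregation order, and Section \ref{sec3} describes the method. Section \ref{sec4} states the general theorems, Section \ref{sec5} applies them to examples, and Section \ref{sec6} concludes. The proofs are in \ref{SecProofs}.

\emph{Notation.} We write $[n]=\{1,\ldots,n\}$, $M'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{F}$ for the Frobenius norm, $e_{i}$ for a coordinate vector and $\mathbf 1$ for the all-ones vector. The orthogonal projector onto a subspace $V$ is $P_{V}$, and $P_{M}$ projects onto the column space of $M$. A sign vector has entries $\pm1$. Limits are taken as $n\to\infty$ with $L=L_{n}\to\infty$ and $\rho=\rho_{n}$. Implied constants may depend on the laws $\nu,\mu$ below and on a fixed order $k$, but not on $n$, $L$ or $\rho$.

\section{Multi-layer mixed membership stochastic block model}\label{sec2}
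Fix $K\geq2$, a law $\nu$ on the probability simplex in $\R^{K}$, and a law $\mu$ on the symmetric matrices in $[0,1]^{K\times K}$.
\begin{defin}
In the multi-layer mixed membership stochastic block model $\mathrm{MLMMSB}(\nu,\rho,\mu)$, with $\rho\in(0,1]$, the memberships $\pi_{1},\ldots,\pi_{n}\sim\nu$ and the connectivity matrices $B_{1},\ldots,B_{L}\sim\mu$ are independent. Given them, the entries
\[
A_{l}(i,j)=A_{l}(j,i)\sim\mathrm{Bernoulli}(\Omega_{l}(i,j)),\qquad\Omega_{l}(i,j)=\rho\,\pi_{i}'B_{l}\pi_{j},\qquad i<j,\ l\in[L],
\]
are independent, and $A_{l}(i,i)=0$. The membership matrix $\Pi$ has rows $\pi_{i}'$.
\end{defin}
This is the model of \citet{qing}, without loops and with the parameters drawn from fixed laws. The next assumption is the population form of the balance and rank conditions used there for SPDSoS. It is in force throughout.
\begin{assum}\label{A1}
The matrices $G=\E[\pi\pi']$ and $\E[B^{2}]$ are positive definite.
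\end{assum}
Put $x=G^{-1/2}\pi$ and $C=G^{1/2}BG^{1/2}$, and let $X$ have rows $x_{i}'$. Then
\[
\Omega_{l}(i,j)=\rho\,x_{i}'C_{l}x_{j},\qquad\E[xx']=I,\qquad\E[C^{2}]\succ0,\qquad\|x\|\leq R:=\|G^{-1/2}\|.
\]
Since $nP_{\Pi}(i,j)=x_{i}'x_{j}+o_{P}(1)$, a consistent estimate of $\Pi$, or just of its column space, yields a consistent estimate of a typical $x_{i}'x_{j}$. This quantity does not depend on how the communities are labelled. We state lower bounds for the risk
\[
\mathcal R(f)=\E\big(f(A_{1},\ldots,A_{L})-x_{1}'x_{2}\big)^{2}.
\]
The best constant estimator has risk $K-1$.

Sparsity enters through
\[
m=n^{2}\rho,\qquad d_{k}=n\rho L\min(1,m)^{k-1}\quad(k\geq1),\qquad d_{\sq}=n^{2}\rho^{2}L.
\]
Up to constants, $m$ is the expected number of edges in a layer. The number $d_{k}$ counts the edges at a typical node that lie in layers with at least $k$ edges. The number $d_{\sq}$ counts the two-edge paths that start at a typical node and stay in one layer.

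\begin{defin}\label{defHidden}
Let $k\geq2$. A subspace $H\subseteq\R^{K}$, with $V=H^{\perp}$, is \emph{$k$-hidden} if
\begin{enumerate}
\item[(H1)] $\E[P_{H}x\mid P_{V}x]=0$;
\item[(H2)] $P_{V}CP_{H}=0$ almost surely;
\item[(H3)] $\E[p(P_{V}CP_{V})\,P_{H}CP_{H}]=0$ for every real polynomial $p$ of degree at most $k-1$ in the entries of a matrix.
\end{enumerate}
Let $h_{k}$ be the largest dimension of a $k$-hidden subspace, and let $h_{\infty}=\lim_{k}h_{k}$. The \emph{aggregation order} is $\kappa=\min\{k\geq2:h_{k}=0\}$, with $\min\emptyset=\infty$.
\end{defin}
Under (H2), an edge probability is the sum of a visible part, carried by $V$, and a hidden part, carried by $H$. Suppose the visible coordinates of all nodes are known. Then $k-1$ edges of a layer give unbiased estimates of the polynomials of degree $k-1$ in the visible block $P_VC_lP_V$. These estimates can serve as weights for a $k$-th edge of that layer. Condition (H3) says that the hidden part cancels across layers under every such weighting.

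The plain sum corresponds to
\[
h_{1}=\E\big\|x-\E\big[x\mid\E[C]x\big]\big\|^{2}.
\]
We have $h_{1}=0$ exactly when $\pi$ is a function of $\E[B]\pi$, for instance when $\E[B]$ is invertible. This is the classical case, and our interest is in $h_{1}>0$. If $H$ is $2$-hidden, then $\E[C]P_{H}=0$, so $h_{1}\geq\E\|x-\E[x\mid P_{V}x]\|^{2}=\dim H$. Hence $K-1\geq h_{1}\geq h_{2}\geq\cdots$.

\section{Aggregation methods for mixed membership estimation}\label{sec3}
We begin with the oracle case. For a subspace $V\subseteq\R^{K}$, define
\begin{align*}
U=U(V)&=\big\{\E[p(P_{V}x)\,x]:p\text{ a real polynomial}\big\},\\
\Phi_{k}(V)&=\mathrm{span}\{Cu:u\in U,\ C\text{ in the support of its law}\}+\sum_{\deg p\leq k-1}\mathrm{range}\,\E[p(P_{U}CP_{U})\,C].
\end{align*}
These are the directions that become accessible once $P_{V}x_{i}$ is known for every node. The first summand comes from weighted degrees in each layer, and the second from weighted sums of the layers.
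\begin{lem}\label{lemIdeal}
(Ideal aggregation) Let $k\geq2$. Then $\Phi_{k}(V)\subseteq V$ if and only if $V^{\perp}$ is $k$-hidden. The iterates of $\Phi_{k}$ started at $\{0\}$ increase, and they stop after at most $K$ steps at a subspace $V_{k}$. The subspace $H_{k}=V_{k}^{\perp}$ is $k$-hidden and contains every $k$-hidden subspace. In particular, $h_{k}=\dim H_{k}$.
\end{lem}

To imitate this iteration with data, put $(g\vee h)(\{i,j\})=g(i)h(j)+g(j)h(i)$ for $g,h\in\R^{n}$, and define
\[
T_{k}(g_{1},\ldots,g_{2k})=\frac{1}{Lm^{k}}\sum_{l\in[L]}\ \sum_{\epsilon_{1},\ldots,\epsilon_{k}}\ \prod_{s=1}^{k}A_{l}(\epsilon_{s})\,(g_{2s-1}\vee g_{2s})(\epsilon_{s}).
\]
The inner sum runs over ordered $k$-tuples of distinct pairs of nodes. Let $A_{\mathrm{sum}}=\sum_{l}A_{l}$ and $S_{\mathrm{sum}}=\sum_{l}(A_{l}^{2}-D_{l})$, where $D_{l}=\mathrm{diag}(A_{l}\mathbf 1)$. Put $T_{\sq}(g,h)=g'S_{\mathrm{sum}}h/(n^{3}\rho^{2}L)$.

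For a partition $\cQ$ of the nodes, let $P_{\cQ}$ be the projector that averages a vector over each cell. An \emph{aggregate of order $k$} for $\cQ$ is an $n\times n$ matrix $M$ defined by
\[
g'Mh=T_{k}(g,h,g_{3},\ldots,g_{2k}),\qquad\text{or, when $k=2$, also by}\qquad g'Mh=T_{2}(g,g_{2},h,g_{4}),
\]
where the $g_{s}$ are sign vectors that are constant on cells. The single aggregate of order $\sq$ is the matrix of $T_{\sq}$. Up to scaling, the aggregate of order $1$ is $A_{\mathrm{sum}}$. The second form with $g_{2}=g_{4}=\mathbf 1$ is $\sum_{l}(A_{l}\mathbf 1\mathbf 1'A_{l}-D_{l}-A_{l})$, a debiased Gram matrix of the degrees in the layers.

We use the following result of \citet{alonnaor}. There are an absolute constant $c_{0}>0$ and a deterministic polynomial-time algorithm that, given a matrix $M$, returns sign vectors $g,h$ for which $g'Mh$ is at least $c_{0}$ times its maximum over all sign vectors.

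\begin{algorithm}
\caption{Aggregate and refine}\label{alg1}
\begin{algorithmic}[1]
\Require Adjacency matrices $A_{1},\ldots,A_{L}$ on $n$ nodes, and $K$.
\Ensure A matrix $Y\in\{\pm1\}^{n\times K}$.
\State Let $r$ be the largest integer with $r2^{r(r+1)}\leq\log_{2}n$. Set $\cQ=\{[n]\}$.
\For{$r$ rounds}
\State For each $k\in[r]\cup\{\sq\}$, run the Alon--Naor algorithm on $(I-P_{\cQ})M$ for every aggregate $M$ of order $k$. Keep the vector $g$ from the run with the largest value.
\State Split the cells of $\cQ$ according to the signs of the $r+1$ kept vectors.
\EndFor
\State Among sign matrices $Y=(y_{1},\ldots,y_{K})$ whose columns are constant on cells, return one that maximizes the smallest eigenvalue of $\Lambda(Y)$, where $\Lambda(Y)(a,b)=\sum_{c\in[K]}T_{2}(y_{a},y_{c},y_{c},y_{b})$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg2} turns the rough summary $Y$ into an accurate embedding of each node. It then applies successive projection (SP), as in \citet{mao} and \citet{qing}.

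\begin{algorithm}
\caption{Successive projection on adaptive aggregates}\label{alg2}
\begin{algorithmic}[1]
\Require Adjacency matrices $A_{1},\ldots,A_{L}$, and $K$.
\Ensure An embedding $\hat X$ and an estimate $\hat\Pi$.
\State Split the nodes into sets $S_{1},S_{2},S_{3}$ whose sizes differ by at most one.
\State For $a=1,2$, run Algorithm \ref{alg1} on the network induced by $S_{a}$ to get $Y_{a}$. For $i\notin S_{a}$, set
\[
z_{i}^{(a)}=\sum_{l\in[L]}\big(Y_{a}'A_{l}(S_{a},S_{a})Y_{a}\big)\,Y_{a}'A_{l}(S_{a},i).
\]
\State Let $\hat F$ minimize $\sum_{i\in S_{3}}\|z_{i}^{(1)}-Fz_{i}^{(2)}\|^{2}$. Row $i$ of $\hat X$ is $z_{i}^{(1)}$ for $i\notin S_{1}$ and $\hat Fz_{i}^{(2)}$ for $i\in S_{1}$.
\State Run SP on the rows of $\hat X$ to select $K$ indices $\hat{\mathcal I}$.
\State Set $\hat\Pi=\max(0,\hat X\hat X(\hat{\mathcal I},:)^{-1})$ and scale each row to sum to one.
\end{algorithmic}
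\end{algorithm}

\begin{rem}\label{remTime}
The partition has at most $2^{r(r+1)}$ cells. So there are at most $2n^{2}$ aggregates of each order and at most $n^{K}$ candidates for $Y$. One value of $T_{k}$ costs $O(k2^{k}n^{2}L)$ operations, by dynamic programming over subsets of $[k]$. The running time is therefore polynomial in $n$ and $L$. The normalizing constants only rescale quantities that are compared with one another, so $\rho$ need not be known. The method is designed to locate the thresholds, and we make no claim about its performance at moderate $n$.
\end{rem}

\section{Main results}\label{sec4}
\begin{thm}\label{thmAlg}
(Error rate of Algorithm \ref{alg2}) Suppose that either $\kappa<\infty$ and $d_{\kappa}\to\infty$, or $d_{\sq}\to\infty$. Then $d_2\to\infty$ and
\[
\|P_{\hat X}-P_{\Pi}\|_{F}=O_{P}(d_{2}^{-1/2}).
\]
Suppose also that $\nu(\{e_{a}\})>0$ for each $a\in[K]$, so that pure nodes exist, and that $d_{2}/\log n\to\infty$. Then there is a permutation matrix $\mathcal P$ such that
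\[
\max_{i\in[n]}\|e_{i}'(\hat\Pi-\Pi\mathcal P)\|_{1}=O_{P}\Bigg(\sqrt{\frac{\log n}{n\rho L\min(1,n^{2}\rho)}}\Bigg).
\]
If the last step of Algorithm \ref{alg1} searches over all sign matrices, which takes exponential time, then the first hypothesis can be replaced by $d_{2}\to\infty$, whatever the value of $\kappa$.
\end{thm}
The order $\kappa$ decides when the algorithm starts to work, but it does not affect the rate. For $n^{2}\rho\geq1$, the rate is the one given by \citet{qing} for SPSum, now without any rank condition on the mean layer. For $n\rho\leq1$ we have $d_{2}\geq d_{\sq}$, so it is at least as good as the rate stated there for SPDSoS. None of those bounds is used in our proofs.

The next theorem places no limit on computation.
\begin{thm}\label{thmInfo}
(Information limits)
\begin{enumerate}
\item[(a)] Every estimator $f$ satisfies $\mathcal R(f)\geq h_{1}-O(d_{2})$.
\item[(b)] If $d_{\sq}\to0$, every function $f$ of $(A_{\mathrm{sum}},S_{\mathrm{sum}},\sum_{l}A_{l}^{2})$ satisfies $\mathcal R(f)\geq h_{1}-o(1)$.
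\end{enumerate}
\end{thm}
When $h_{1}>0$, the statistical threshold is therefore $d_{2}\asymp1$ for every model. No way of processing the three usual aggregates can improve on $d_{\sq}\asymp1$.

To study computation, let $\mathrm{MMSE}_{D}$ be the minimum of $\mathcal R(f)$ over polynomials $f$ of degree at most $D$ in the entries of the $A_{l}$. The coefficients may depend on the model, and $D$ may depend on $n$. Failure of polynomials of polylogarithmic degree is standard evidence of hardness in noisy problems \citep{hopkins,schramm}. The lower bound uses the following assumption.
\begin{assum}\label{A2}
There is $b_{0}>0$ such that all entries of $B$ are at least $b_{0}$ almost surely.
\end{assum}
Some noise is needed for this interpretation. With two pure communities and $B_{l}\in\{I,\mathbf 1\mathbf 1'-I\}$, each edge is an exact equation modulo two, and Gaussian elimination applies.

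\begin{thm}\label{thmLD}
(Exact risk of low-degree polynomials) Fix an integer $k\geq2$.
\begin{enumerate}
\item[(a)] Let Assumption \ref{A2} hold. If $D^{10k}(d_{k+1}+d_{\sq})\to0$, then $\liminf\mathrm{MMSE}_{D}\geq h_{k}$. If $D^{10}d_{\sq}\to0$, then $\liminf\mathrm{MMSE}_{D}\geq h_{\infty}$.
\item[(b)] For every $\varepsilon>0$ there is a constant $D_{0}$ such that $\limsup\mathrm{MMSE}_{D_{0}}\leq h_{k}$ if $d_{k}\geq n^{\varepsilon}$, and $\mathrm{MMSE}_{D_{0}}\to0$ if $d_{\sq}\geq n^{\varepsilon}$.
\end{enumerate}
In particular, under Assumption \ref{A2}, if $d_{k}\geq n^{\varepsilon}$ and $d_{k+1}+d_{\sq}\leq n^{-\varepsilon}$, then
\[
\mathrm{MMSE}_{D}\longrightarrow h_{k}\qquad\text{whenever }D_{0}\leq D\leq n^{\varepsilon/(11k)}.
\]
\end{thm}
For $3\leq\kappa<\infty$, take $k=\kappa-1$. The limiting risk is then at least $1$ until $d_{\kappa}$ or $d_{\sq}$ reaches order one, up to a power of $D$. This matches Theorem \ref{thmAlg}. For $\kappa=\infty$ we have $h_{\infty}\geq1$, so $d_{\sq}$ alone matters. For $\kappa=2$ the matching bound is Theorem \ref{thmInfo}(a). When $m\geq1$, all the $d_{k}$ coincide, and the limiting risk between $d_{1}\asymp1$ and $d_{\sq}\asymp1$ is $h_{\infty}$. Table \ref{tab} collects the conclusions.

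\begin{table}[h!]
\centering
\caption{Number of layers needed when $h_{1}>0$, with $m=n^{2}\rho$. The lower bounds in the two middle columns are for low-degree polynomials. They hold under Assumption \ref{A2}, up to a power of the degree.}\label{tab}
\begin{tabular}{lcccc}
\toprule
&Any estimator&Efficient, $\kappa<\infty$&Efficient, $\kappa=\infty$&Sum and squares only\\
\midrule
$1\leq m\leq n$&$n/m$&$n/m$&$n^{2}/m^{2}$&at least $n^{2}/m^{2}$\\
$m\leq1$&$n/m^{2}$&$\min\{n/m^{\kappa},\,n^{2}/m^{2}\}$&$n^{2}/m^{2}$&at least $n^{2}/m^{2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Thresholds for some synthetic multi-layer networks}\label{sec5}
\emph{Example 1: Layers in general position.} Let $\bar\pi=\E\pi$, and suppose that $\E[B\bar\pi\bar\pi'B]\succ0$. Then the vectors $C\,\E x$ span $\R^{K}$, so $\Phi_{2}(\{0\})=\R^{K}$ and $\kappa=2$. Among the laws $\mu$ with a prescribed mean whose entries lie in $(0,1)$, this condition is open in the weak topology. It is also dense, since it holds after mixing in any amount of the uniform law on a small cube centred at that mean.

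The simulations of \citet{qing} draw the entries of $B$ uniformly from $[0,1]$, so $\kappa=2$. There $\E[B]\pi$ is constant, so $h_{1}=K-1$. Take $L=n$. If $\rho\ll n^{-3/2}$, no function of the three aggregates asymptotically improves on a constant guess. Algorithm \ref{alg2} estimates every row of $\Pi$ consistently as soon as $\rho\gg n^{-2}\log n$.

\emph{Example 2: Two communities of any order.} Let all nodes be pure, with uniform labels $s_{i}\in\{\pm1\}$. Let $B$ have diagonal entries $a+c$ and off-diagonal entries $a-c$, where $(a,c)$ is random. After a rotation, $x=(1,s)'$ and $C=\mathrm{diag}(a,c)$. By (H1), a nonzero hidden subspace must be the second axis. That axis is $k$-hidden exactly when $\E[a^{j}c]=0$ for $0\leq j\leq k-1$. Constant $a$ and symmetric $c$, as in \citet{lzz}, give $\kappa=\infty$. For an integer $q\geq2$, take instead
\begin{align}\label{family}
J\sim\mathrm{Binomial}(q-1,\tfrac12),\qquad a=\tfrac13(1+J/q),\qquad c=(-1)^{J}4^{-q}.
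\end{align}
Then $\E[p(a)c]$ is a nonzero multiple of a finite difference of $p$ of order $q-1$. It vanishes when $\deg p\leq q-2$ and not when $\deg p=q-1$. Hence $\kappa=q$.

For this family, hardness also follows from a standard average-case conjecture \citep{alekhnovich,barak,feldman}.
\begin{conj}\label{conjXOR}
(Noisy 4-XOR) Let $\sigma$ be uniform on $\{\pm1\}^{n}$. An equation consists of independent uniform indices $i_{1},\ldots,i_{4}\in[n]$ and the sign $\sigma_{i_{1}}\sigma_{i_{2}}\sigma_{i_{3}}\sigma_{i_{4}}$, flipped with probability $1/4$. For every $\varepsilon>0$, each sign vector $\hat\sigma$ computed in randomized polynomial time from $n^{2-\varepsilon}$ independent equations satisfies $\E|\hat\sigma'\sigma|=o(n)$.
\end{conj}
\begin{thm}\label{thmXOR}
(The hierarchy for all efficient algorithms) Consider the model (\ref{family}) with $q\geq3$ and $\rho=n^{-2-\gamma}$, where $0<\gamma<1/(q-2)$.
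\begin{enumerate}
\item[(a)] If $L/n^{1+q\gamma}\to\infty$, the per-node error of Algorithm \ref{alg2} is $O_{P}(n^{-(q-2)\gamma/2}\sqrt{\log n})$.
\item[(b)] If $L/n^{1+q\gamma}\to0$ and Conjecture \ref{conjXOR} holds, each sign vector $\hat s$ computed in randomized polynomial time satisfies $\E|\hat s's|=o(n)$.
\end{enumerate}
\end{thm}
Efficient estimation thus jumps from no correlation to exact recovery at $L\asymp n^{1+q\gamma}$. Exhaustive search already recovers every label when $L\gg n^{1+2\gamma}\log n$.

\emph{Example 3: Several thresholds in one model.} For $t\in[K-1]$, let $(a_{t},c_{t})$ be independent pairs from (\ref{family}) with parameters $q_{t}$, and let $s_{t}$ be independent uniform signs. Take $x=(1,s_{1},\ldots,s_{K-1})'$ and $C=\mathrm{diag}(\bar a,\tau c_{1},\ldots,\tau c_{K-1})$, where $\bar a$ is the average of the $a_{t}$. For small $\tau>0$, placing the cube of signs inside a simplex makes this an MLMMSB that satisfies Assumptions \ref{A1} and \ref{A2}. The axes with $q_{t}>k$ span a $k$-hidden subspace. Every other axis $t$ lies in the range of the diagonal matrix $\E[\bar a^{q_{t}-1}C]$, and hence in $V_{k}$. So $h_{k}=\#\{t:q_{t}>k\}$, and the risk in Theorem \ref{thmLD} drops at any prescribed orders.

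\section{Conclusion}\label{sec6}
When the mean layer does not determine the memberships, pairs of edges from the same layer always contain enough information to do so. An efficient method must either examine $\kappa$ edges of a layer together or wait until the sum of squares works. The order $\kappa$ is determined by finite-dimensional moment conditions and can take any value.

Several questions remain. The general computational lower bound covers polynomials only, and the reduction covers one family. We have not found the constants at the thresholds, and our lower bounds say nothing when $h_{1}=0$. It would also be useful to let $K$, $\nu$ and $\mu$ depend on $n$, and to find a practical spectral version of Algorithm \ref{alg1}.

\appendix
\section{Proofs}\label{SecProofs}
\subsection{Proof of Lemma \ref{lemIdeal}}
\begin{proof}
Taking $p$ linear and using $\E[xx']=I$ shows that $V\subseteq U$.

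Suppose $\Phi_{k}(V)\subseteq V$. Then $CU\subseteq V\subseteq U$ almost surely. Thus $C$ preserves $V$ and, being symmetric, preserves $H=V^{\perp}$. This is (H2). If $v\in U\cap H$, then $Cv\in V\cap H=\{0\}$ almost surely, so $v=0$ because $\E[C^{2}]\succ0$. Hence $U=V$, which means that $\E[p(P_{V}x)P_{H}x]=0$ for all polynomials $p$. Polynomials are dense in $L^{2}$ of a compactly supported law, so (H1) holds. Finally, $P_{H}\E[p(P_{V}CP_{V})C]=0$ for $\deg p\leq k-1$, which gives (H3).

Conversely, let $H=V^\perp$ be $k$-hidden. Then (H1) gives $U=V$, and (H2) gives $CU\subseteq V$. Together, (H2) and (H3) give $P_{H}\E[p(P_{V}CP_{V})C]=0$. So $\Phi_{k}(V)\subseteq V$.

The map $\Phi_{k}$ preserves inclusion. Its iterates from $\{0\}$ therefore increase, reach a fixed point within $K$ steps, and stay inside every $V$ with $\Phi_{k}(V)\subseteq V$. The remaining claims follow.
\end{proof}

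\subsection{Proof of Theorem \ref{thmAlg}}
We have $d_{1}=\sqrt{Ld_{\sq}}$ and $d_{2}=\min(d_{1},nd_{\sq})$. So $d_{1}\geq d_{2}\to\infty$ under each hypothesis of the theorem.

\begin{lem}\label{lemMax}
Let $\xi_{e}$ be independent Bernoulli variables with means at most $\rho$. Let $\Theta$ be a finite set of vectors $w$ with $|w_{e}|\leq\bar w_{e}$. Then
\[
\E\max_{w\in\Theta}\Big|\sum_{e}(\xi_{e}-\E\xi_{e})w_{e}\Big|\leq2\Big(2\log(2|\Theta|)\,\rho\sum_{e}\bar w_{e}^{2}\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
By symmetrization, the left side is at most $2\E\max_{w}|\sum_{e}\varsigma_{e}\xi_{e}w_{e}|$, where the $\varsigma_{e}$ are independent uniform signs. Given $\xi$, each sum is sub-Gaussian with variance proxy $\sum_{e}\xi_{e}\bar w_{e}^{2}$. Apply the maximal inequality for sub-Gaussian variables and then Jensen's inequality.
\end{proof}

For $g\in\R^{n}$, write $\av g=X'g/n$. Define
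\[
\tilde T_{k}(g_{1},\ldots,g_{2k})=\frac1L\sum_{l}\prod_{s=1}^{k}\av{g_{2s-1}}'C_{l}\av{g_{2s}},\qquad\tilde T_{\sq}(g,h)=\frac1L\sum_{l}\av g'C_{l}\frac{X'X}{n}C_{l}\av h.
\]
Let $\eta_{k}$ be the supremum of $|T_{k}-\tilde T_{k}|$ over arguments in $[-1,1]^{n}$, and define $\eta_{\sq}$ in the same way.
\begin{lem}\label{lemUnif}
For fixed $k\geq1$, $\E\eta_{k}=O(d_{k}^{-1/2}+n^{-1})$. Also, $\E\eta_{\sq}=O(d_{\sq}^{-1/2}+d_{1}^{-1/2}+n^{-1})$.
\end{lem}
\begin{proof}
Condition on all $x_{i}$ and $C_{l}$. The mean of $T_{k}$ differs from $\tilde T_{k}$ only through terms with a loop or a repeated pair, and these contribute $O(1/n)$ uniformly. By multilinearity, it remains to bound $T_{k}-\E T_{k}$ over the $2^{2kn}$ choices of sign vectors.

Colour the pairs of nodes independently and uniformly with colours in $[k]$. Let $a_{ls}$ be the sum of $A_{l}(\epsilon)(g_{2s-1}\vee g_{2s})(\epsilon)$ over the pairs $\epsilon$ of colour $s$, and let $\bar a_{ls}$ be its mean given the colouring. A tuple of distinct pairs receives the colours $(1,\ldots,k)$ with probability $k^{-k}$. Hence $Lm^{k}(T_{k}-\E T_{k})$ is $k^{k}$ times the average over colourings of
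\[
\sum_{l}\Big(\prod_{s}a_{ls}-\prod_{s}\bar a_{ls}\Big)=\sum_{s=1}^{k}\sum_{l}(a_{ls}-\bar a_{ls})\prod_{t<s}\bar a_{lt}\prod_{t>s}a_{lt}.
\]
Fix the colouring and $s$, and condition on the edges of the other colours. The $s$-th term is then a centred linear form in the edges of colour $s$. Its coefficients in layer $l$ are bounded by $2\prod_{t\neq s}(m+2E_{lt})$, where $E_{lt}$ counts the edges of colour $t$ in that layer. The $E_{lt}$ are independent, and $\E(m+2E_{lt})^{2}=O(m+m^{2})$. By Lemma \ref{lemMax} and Jensen's inequality, the expected maximum is $O(\sqrt{nLm(m+m^{2})^{k-1}})$. Dividing by $Lm^{k}$ gives $O(d_{k}^{-1/2})$.

Next, $g'S_{\mathrm{sum}}h$ is the sum of $g(i)A_{l}(i,j)A_{l}(j,i')h(i')$ over $l$ and distinct $i,j,i'$. So $\E T_{\sq}=\tilde T_{\sq}+O(1/n)$. Repeat the argument with two colours. The coefficient of $A_{l}(i,j)$ is now bounded by $2n\rho$ plus the degrees of $i$ and $j$ in the other colour of layer $l$. This bound has second moment $O(n\rho+n^{2}\rho^{2})$. The expected maximum is $O(\sqrt{nLm(n\rho+n^{2}\rho^{2})})$, and dividing by $n^{3}\rho^{2}L$ proves the claim.
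\end{proof}

\begin{lem}\label{lemPart}
If $\kappa<\infty$ and $d_{\kappa}\to\infty$, or if $d_{\sq}\to\infty$, the final partition of Algorithm \ref{alg1} satisfies $\|(I-P_{\cQ})X\|_{F}^{2}=o_{P}(n)$.
\end{lem}
\begin{proof}
The quantity $\|P_{\cQ}X\|_{F}^{2}/n$ lies in $[0,R^{2}]$ and does not decrease under refinement. So in some round it increases by at most $R^{2}/r$. Let $\cQ$ and $\cQ^{+}$ be the partitions before and after the first such round. It suffices to prove the claim for this $\cQ$.

Each vector $g$ kept in that round satisfies $g-P_{\cQ}g=(P_{\cQ^{+}}-P_{\cQ})g$. Hence
\[
\|\av{g-P_{\cQ}g}\|\leq\|(P_{\cQ^{+}}-P_{\cQ})X\|_{F}/\sqrt n\leq R/\sqrt r.
\]
Fix an order $j$, possibly $\sq$, with $\eta_{j}=o_{P}(1)$. Since $r\to\infty$, the largest value found for order $j$ is at most $2\eta_{j}+O(r^{-1/2})=o_{P}(1)$. By the Alon--Naor guarantee, the maximum of $g'(I-P_{\cQ})Mh$ over all sign vectors and all aggregates $M$ of order $j$ is also $o_{P}(1)$. Using $\eta_{j}$ again, and multilinearity, we get
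\begin{align}\label{small}
\sup|\tilde T_{j}(g-P_{\cQ}g,\ldots)|=o_{P}(1).
\end{align}
Here all arguments range over $[-1,1]^{n}$, and all but $g$ and $h$ are constant on cells. The free vector $h$ is the second argument or, when $j=2$, possibly the third.

Let $V$ be the set of $v\in\R^{K}$ with $\|(I-P_{\cQ})Xv\|^{2}=o_{P}(n)$. It is a nonrandom subspace. We record three facts.
\begin{itemize}
\item For $w\in\R^{K}$, the vector $h=Xw$ has bounded entries and $\av h\to w$ in probability.
\item For $u=\E[p(P_{V}x)x]\in U(V)$, there is a vector $g$ with bounded entries, constant on cells, with $\av g\to u$ in probability. Indeed, $p$ is Lipschitz on bounded sets, so $g^{0}=(p(P_{V}x_{i}))_{i}$ is within $o_{P}(\sqrt n)$ of a vector that is constant on cells. Take $g=P_{\cQ}g^{0}$ and apply the law of large numbers.
\item With the other arguments fixed, the form in (\ref{small}) equals $g'(I-P_{\cQ})Xt_{n}/n$ for some $t_{n}\in\R^{K}$. If $t_{n}\to t$ in probability, then (\ref{small}) gives $\|(I-P_{\cQ})Xt\|_{1}=o_{P}(n)$. The entries are bounded, so $t\in V$.
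\end{itemize}

If $d_{\sq}\to\infty$, take $j=\sq$. Then $\E[C^{2}]w\in V$ for all $w$, so $V=\R^{K}$.

If $d_{\kappa}\to\infty$, Lemma \ref{lemUnif} allows every $j\leq\kappa$. For all $w\in\R^{K}$ and $u,u_{s},v_{s}\in U(V)$, the two forms of aggregate give
\[
\E\Big[\prod_{s=2}^{j}(u_{s}'Cv_{s})\,C\Big]w\in V\qquad\text{and}\qquad\E[Cuu'C]w\in V.
\]
The range of $\E[Cuu'C]$ is the span of the vectors $Cu$. Thus $\Phi_{\kappa}(V)\subseteq V$. By Lemma \ref{lemIdeal}, $V^{\perp}$ is $\kappa$-hidden, so it is $\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmAlg}]
Passing to $S_{a}$ changes $m$, $d_{k}$ and $d_{\sq}$ by bounded factors. In Steps 1 to 3 we therefore write $n$, $X$ and $Y$ for the size, coordinate matrix and output of one of the two induced networks. Call a random matrix \emph{regular} if, with probability tending to one, its singular values lie between two positive constants.

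\emph{Step 1: the choice of $Y$.} For a sign matrix $Y$, put $Z=Y'X/n$ and $\Sigma(Z)=L^{-1}\sum_{l}C_{l}Z'ZC_{l}$. Then $\|Z\|\leq\sqrt KR$. By Lemma \ref{lemUnif}, $\Lambda(Y)=Z\Sigma(Z)Z'+o_{P}(1)$ uniformly in $Y$.

The matrix $Y_{0}=P_{\cQ}X/R$ has entries in $[-1,1]$. By Lemma \ref{lemPart}, $\det(Y_{0}'X/n)\to R^{-K}$ in probability. For the exhaustive variant, the same holds with $P_{\cQ}=I$. The determinant is affine in the value of each column on each cell. So some candidate sign matrix has at least as large a determinant, and its $Z$ is regular. For this candidate,
\[
\lambda_{\min}(Z\Sigma(Z)Z')\geq\sigma_{\min}(Z)^{4}\,\lambda_{\min}\Big(L^{-1}\sum_{l}C_{l}^{2}\Big)
\]
is bounded away from zero with probability tending to one. The left side is then bounded away from zero for the maximizer $Y$ as well. Since $Z$ and $\Sigma(Z)$ are bounded, $Z\Sigma(Z)$ is regular for the maximizer.

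\emph{Step 2: the conditional mean.} Condition on all $x_{i}$, all $C_{l}$ and the edges inside $S_{a}$. For $i\notin S_{a}$, the vector $z_{i}=z_{i}^{(a)}/(n\rho Lm)$ has conditional mean $M_{a}x_{i}$, where
\[
M_{a}=\frac{1}{Lm}\sum_{l}\big(Y'A_{l}(S_{a},S_{a})Y\big)ZC_{l}.
\]
For fixed $Y$, each entry of $M_{a}$ is linear in the edges inside $S_a$, with coefficients $O(1/(Lm))$. Averaging over those edges gives $Z\Sigma(Z)+O(1/n)$. Lemma \ref{lemMax}, applied to all $2^{Kn}$ sign matrices, gives $M_{a}=Z\Sigma(Z)+O_{P}(d_{1}^{-1/2}+n^{-1})$. So $M_{a}$ is regular.

\emph{Step 3: the fluctuations.} Let $E_{l}$ count the edges of layer $l$ inside $S_{a}$. Each coordinate of $z_{i}-M_{a}x_{i}$ has the form $2K\zeta/(n\rho Lm)$, where
\[
\zeta=\sum_{l}\sum_{j\in S_{a}}\big(A_{l}(i,j)-\Omega_{l}(i,j)\big)w_{lj},\qquad|w_{lj}|\leq E_{l},
\]
and the $w_{lj}$ are fixed by the conditioning. Put $\theta=1/(1+m)$ and $\Xi=\sum_{l}E_{l}^{2}e^{\theta E_{l}}$. Each $E_{l}$ is stochastically dominated by a binomial variable with mean at most $m$. Hence
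\[
\E\Xi\leq L(me^{\theta}+m^{2}e^{2\theta})\exp(m(e^{\theta}-1))=O(L(m+m^{2})).
\]
Work on the event $\Xi\leq c_{1}L(m+m^{2})$, whose probability is close to one for large $c_{1}$. Note that $d_{2}/2\leq n\rho Lm\theta\leq d_{2}$.

The conditional variance of $\zeta$ is at most $n\rho\Xi$. So the root mean square of $\|z_{i}-M_{a}x_{i}\|$ over $i$ is $O_{P}(d_{2}^{-1/2})$.

For $|\lambda|\leq\theta$, the inequality $e^{y}-1-y\leq y^{2}e^{|y|}$ bounds the conditional value of $\log\E e^{\lambda\zeta}$ by $n\rho\lambda^{2}\Xi$. If $d_{2}\geq\log n$, choose $\lambda=\pm\theta\sqrt{\log n/d_{2}}$, for which this bound is at most $c_{1}\log n$. Then $|\zeta|\leq(c_{1}+2)\log n/|\lambda|$ except with probability $2n^{-2}$. A union bound gives
\[
\max_{i\notin S_{a}}\|z_{i}-M_{a}x_{i}\|=O_{P}\big(\sqrt{\log n/d_{2}}\big).
\]

\emph{Step 4: alignment and vertex hunting.} Rescaling the $z_{i}^{(a)}$ as in Step 2 does not change $P_{\hat X}$ or $\hat\Pi$. On $S_{3}$, the residuals $z_{i}^{(1)}-M_{1}M_{2}^{-1}z_{i}^{(2)}$ have root mean square $O_{P}(d_{2}^{-1/2})$. The second moment matrix of the $z_{i}^{(2)}$ on $S_3$ is $M_{2}M_{2}'+o_{P}(1)$. So $\hat F=M_{1}M_{2}^{-1}+O_{P}(d_{2}^{-1/2})$.

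It follows that $\hat X=\Pi F_{0}+\Delta$, where $F_{0}=G^{-1/2}M_{1}'$ is regular and the rows of $\Delta$ obey both bounds of Step 3. Since $\Pi F_{0}/\sqrt n$ is regular and $\|\Delta\|_{F}=O_{P}(\sqrt{n/d_{2}})$, the bound on $P_{\hat X}-P_{\Pi}$ follows.

For the per-node bound we use the robustness theorem of \citet{gillis} in the following form. Suppose $\Pi$ has a pure row for every community, the singular values of $F_{0}$ lie between positive constants, and all rows of $\Delta$ have norm at most $\delta$, where $\delta$ is below a constant. Then SP selects rows of $\Pi F_{0}+\Delta$ that are within $O(\delta)$ of the rows of $F_{0}$, in some order. Here these conditions hold with probability tending to one, with $\delta=O_{P}(\sqrt{\log n/d_{2}})$. Each row of $\hat X\hat X(\hat{\mathcal I},:)^{-1}$ is thus within $O(\delta)$ of the corresponding row of $\Pi\mathcal P$. Taking positive parts and normalizing preserves this bound.
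\end{proof}

\subsection{Proof of Theorem \ref{thmInfo}}
\begin{proof}
Write $\bar C=\E[C]$. We may assume $|f|\leq R^{2}$. Suppose that, at a cost $\delta$ in total variation for the joint law with $(x_{1},x_{2})$, the data can be replaced by data that are conditionally independent of $x_{1}$ given $(\bar Cx_{1},x_{2})$. Then
\[
\mathcal R(f)\geq\E\,\mathrm{Var}(x_{1}'x_{2}\mid\bar Cx_{1},x_{2})-O(\delta)=h_{1}-O(\delta).
\]

(a) Fix $x_{2},\ldots,x_{n}$ and two values of $x_{1}$ with the same image under $\bar C$. Compare the two laws of one layer, with $C_{l}$ integrated out. Node 1 is isolated except with probability $n\rho$, so their distance is at most $2n\rho$. For a second bound, split the nonempty graphs into three classes.
\begin{itemize}
\item The graph with the single edge $\{1,j\}$ has probability in $[\rho x_{1}'\bar Cx_{j}-\rho m,\ \rho x_{1}'\bar Cx_{j}]$. The absolute differences over this class sum to at most $n\rho m$.
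\item Graphs with an edge at node 1 and at least one other edge have total probability at most $n\rho m$ under each law.
\item In the remaining nonempty graphs, node 1 is isolated. Given $C_{l}$, isolation has probability in $[1-n\rho,1]$. The rest of the graph is independent of this event, does not depend on $x_{1}$, and is nonempty with probability at most $m$. So the absolute differences sum to at most $n\rho m$.
\end{itemize}
The difference at the empty graph is at most the sum of the others, so the distance is at most $4n\rho m$. Given the memberships, the layers are independent, and the distance for all $L$ layers is at most $4d_{2}$. Now generate the data from a copy of $x_{1}$ that is drawn independently given $\bar Cx_{1}$. This gives $\delta\leq4d_{2}$.

(b) Note that $\sum_{l}A_{l}^{2}=S_{\mathrm{sum}}+\mathrm{diag}(A_{\mathrm{sum}}\mathbf 1)$. Except with probability $O(d_{\sq})$, node 1 lies on no two-edge path within a layer. The three aggregates are then a fixed function of the network on $\{2,\ldots,n\}$ and the first row of $A_{\mathrm{sum}}$.

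Given all parameters, that row is independent of that network and has independent entries. By Le Cam's inequality, the entries can be replaced at cost $nL\rho^{2}$ by Poisson variables with means $\lambda_{j}=\rho\sum_{l}x_{1}'C_{l}x_{j}$. Put $\bar\lambda_{j}=\rho Lx_{1}'\bar Cx_{j}$. If $\bar\lambda_{j}=0$, then $\lambda_{j}=0$ almost surely. Otherwise, averaging over the $C_{l}$ gives
\[
\E\big(\lambda_{j}^{1/2}-\bar\lambda_{j}^{1/2}\big)^{2}\leq\mathrm{Var}(\lambda_{j})/\bar\lambda_{j}\leq\rho.
\]
The distance between the two product Poisson laws is at most $(\sum_{j}(\lambda_{j}^{1/2}-\bar\lambda_{j}^{1/2})^{2})^{1/2}$. So the means can be changed to $\bar\lambda_{j}$ at cost $\sqrt{n\rho}\leq d_{\sq}^{1/4}$. The new means depend on $x_{1}$ only through $\bar Cx_{1}$, and the total cost is $o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmLD}(a)}
\begin{proof}
We treat the second claim as the case $k=\infty$. The subspaces $H_{k}$ decrease, so they are eventually equal to a subspace $H_{\infty}$ that is $k$-hidden for every $k$. Let $H=H_{k}$ and $V=H^{\perp}$, and assume $h_{k}>0$. When $k=\infty$, density of polynomials turns (H3) into $\E[P_{H}CP_{H}\mid P_{V}CP_{V}]=0$.

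Put $\theta=(d_{k+1}+d_{\sq})^{1/(2k)}$ for finite $k$, and $\theta=d_{\sq}^{1/2}$ for $k=\infty$. In both cases $D^{5}\theta\to0$, and we may take $\theta\leq1$ and $\rho\leq1/2$. If $k$ is finite and $m>\theta$, then
\[
d_{2}\leq d_{1}=d_{k+1}/\min(1,m)^{k}\leq\theta^{k},
\]
and the claim follows from Theorem \ref{thmInfo}(a) and $h_{1}\geq h_{k}$. So for finite $k$ we assume $m\leq\theta$.

Let $\phi=x_{1}'P_{H}x_{2}$. Then $\E[\phi\,x_{1}'x_{2}]=\E\phi^{2}=h_{k}$. We will show that
\begin{align}\label{corr}
|\E[f\phi]|\leq o(1)\,(\E f^{2})^{1/2}\qquad\text{uniformly over $f$ of degree at most $D$}.
\end{align}
The optimal $f$ is an orthogonal projection of $x_{1}'x_{2}$, so $\E f^{2}\leq K$. The Cauchy--Schwarz inequality then gives $\mathcal R(f)\geq(h_{k}-o(1))^{2}/h_{k}$, as required.

\emph{Step 1: reduction to cumulants.} Let $\mathcal V$ be the $\sigma$-algebra generated by all $P_{V}x_{i}$ and, only when $k=\infty$, by all $P_{V}C_{l}P_{V}$. Given $\mathcal V$, the $x_{i}$ and $C_{l}$ remain independent. Index the observations by triples $e=(\{i,j\},l)$, and put $W_{e}=x_{i}'C_{l}x_{j}$. For a set $\alpha$ of triples, write $W^{\alpha}=\prod_{e\in\alpha}W_{e}$, and similarly for other variables.

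Let $c_{\alpha}$ be the joint cumulant of $\phi$ and $(W_{e})_{e\in\alpha}$, conditional on $\mathcal V$. By (H1), $c_{\emptyset}=0$. The moment--cumulant formula gives
\begin{align}\label{mc}
\E[\phi W^{\alpha}\mid\mathcal V]=\sum_{\beta\subseteq\alpha}c_{\beta}\,\E[W^{\alpha\setminus\beta}\mid\mathcal V].
\end{align}
Define
\[
\psi_{e}=\frac{\rho(A_{e}-\Omega_{e})}{\Omega_{e}(1-\Omega_{e})},\qquad u=\sum_{|\beta|\leq D}c_{\beta}\psi^{\beta}.
\]
Given all parameters, the mean of $\psi^{\beta}A^{\alpha}$ is $\rho^{|\alpha|}W^{\alpha\setminus\beta}$ if $\beta\subseteq\alpha$, and zero otherwise. By (\ref{mc}), $\E[uA^{\alpha}]=\E[\phi A^{\alpha}]$ for $|\alpha|\leq D$. Hence $\E[f\phi]=\E[fu]$, and (\ref{corr}) will follow from $\E u^{2}\to0$.

The $\psi^{\beta}$ are orthogonal given the parameters. By Assumption \ref{A2},
\begin{align}\label{unorm}
\E u^{2}\leq\sum_{1\leq|\beta|\leq D}(2\rho/b_{0})^{|\beta|}\,\E c_{\beta}^{2}.
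\end{align}
A joint cumulant is a sum over set partitions. A partition with $j$ blocks contributes $\pm(j-1)!$ times the product of the moments of its blocks. Therefore $|c_{\beta}|\leq R^{2}(t+1)^{t+1}$ when $|\beta|=t$.

\emph{Step 2: which cumulants vanish.} By (H2), $W_{e}=W_{e}^{V}+W_{e}^{H}$, where $W_{e}^{V}=x_{i}'P_{V}C_{l}P_{V}x_{j}$ and $W_{e}^{H}=x_{i}'P_{H}C_{l}P_{H}x_{j}$. Expand $c_{\beta}$ by multilinearity, marking each triple as visible or hidden. A term vanishes in each of the following cases.
\begin{itemize}
\item Some node $i\geq3$ lies in exactly one hidden triple. In every partition, the product over the block containing that triple is linear in $P_{H}x_{i}$. Its conditional mean is zero by (H1).
\item Some layer has exactly one hidden triple and fewer than $k$ visible triples. In every partition, the product over the block containing the hidden triple depends on that layer through $p(P_{V}C_{l}P_{V})P_{H}C_{l}P_{H}$, with $\deg p<k$. Integrating over $C_{l}$ first gives zero by (H3).
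\item Some layer has visible triples and no hidden triple. Given $\mathcal V$, its variables are independent of all the others, so the cumulant is zero.
\item We have $k=\infty$ and some triple is visible. That variable is constant given $\mathcal V$, so the cumulant is zero.
\end{itemize}
Call a marked set \emph{admissible} if none of these cases occurs.

\emph{Step 3: counting.} The shape of a marked list of $t$ triples records the marks, which layers coincide, which nodes coincide, and which nodes equal 1 or 2. There are at most $2^{t}t^{t}(2t+2)^{2t}$ shapes. Fix an admissible shape in which layer $l$ has $a_{l}$ hidden and $b_{l}$ visible triples. The hidden triples cover at most $\sum_{l}a_{l}$ nodes other than 1 and 2. The visible triples cover at most $2\sum_{l}b_{l}$ further nodes. So $\rho^{t}$ times the number of lists of this shape is at most
\[
\prod_{l}L\,(n\rho)^{a_{l}}m^{b_{l}}.
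\]
We claim that each factor is at most $\theta^{a_{l}+b_{l}}$. For finite $k$ we have $n\rho\leq m\leq\theta$. If $a_{l}\geq2$, the factor is at most $d_{\sq}\theta^{a_{l}+b_{l}-2}$. If $a_{l}=1$, then $b_{l}\geq k$ and the factor equals $d_{k+1}m^{b_{l}-k}$. Both bounds suffice, because $d_{\sq},d_{k+1}\leq\theta^{2k}$. For $k=\infty$ we have $b_{l}=0$ and $a_{l}\geq2$, so the factor is at most $(n\rho\sqrt L)^{a_{l}}=\theta^{a_{l}}$.

Inserting these bounds in (\ref{unorm}) gives, for a constant $c_{2}$,
\[
\E u^{2}\leq R^{4}\sum_{t=1}^{D}(t+1)^{2t+2}(4/b_{0})^{t}\,t^{t}(2t+2)^{2t}\theta^{t}\leq\sum_{t\geq1}(c_{2}D^{5}\theta)^{t}\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thmLD}(b)}
\begin{proof}
\emph{Step 1: diagrams.} A \emph{diagram} $F$ is a fixed finite set of triples on abstract nodes and layers, with two root nodes 1 and 2. Its value is $t_{F}(x_{1},x_{2})=\E[W^{F}\mid x_{1},x_{2}]$, where the other nodes and all layers carry independent copies of $x$ and $C$. For $J\subseteq F$, let $v(J)$ and $w(J)$ count the non-root nodes and the layers used by $J$, and put
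\[
\omega(J)=n^{v(J)}L^{w(J)}\rho^{|J|}.
\]
Call $F$ \emph{safe} if $\omega(J)\to\infty$ for every nonempty $J\subseteq F$.

Let $f_{F}$ be the average of $\rho^{-|F|}A^{F}$ over all injective labellings of the nodes and layers of $F$ that fix the roots. It is a polynomial of degree $|F|$, and its mean given $(x_{1},x_{2})$ is $t_{F}$. Two labellings that share no layer and no non-root node give conditionally independent terms. Pairs that overlap but share no triple contribute $O(1/n+1/L)$ to the conditional variance. Pairs that share exactly the triples $J\neq\emptyset$ of the first copy form a fraction $O(n^{-v(J)}L^{-w(J)})$ of all pairs, and each such product has mean at most $\rho^{-|J|}$. They contribute $O(1/\omega(J))$. Hence $\E(f_{F}-t_{F})^{2}\to0$ when $F$ is safe.

Let $\mathcal E$ be the linear span of the values of safe diagrams, including the value $1$ of the empty diagram. Gluing two safe diagrams at their roots gives a safe diagram, so $\mathcal E$ is closed under products. The function $x_{1}'P_{V_{k}}x_{2}$ has mean squared distance $h_{k}$ from $x_1'x_2$. By Lemma \ref{lemIdeal}, it is therefore enough to prove that, when $d_{k}\geq n^{\varepsilon}$,
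\begin{align}\label{step}
x_{1}'P_{V}x_{2}\in\mathcal E\quad\Longrightarrow\quad x_{1}'P_{\Phi_{k}(V)}x_{2}\in\mathcal E.
\end{align}

\emph{Step 2: a matrix with range $\Phi_k(V)$.} Let $\tilde x$ and $\tilde C$ be independent copies of $x$ and $C$. The function $\ell(x,\tilde x)=(1+x'P_{V}\tilde x)^{N}$ belongs to $\mathcal E$. Expanding it in monomials shows that $\Psi=\E[\ell(x,\tilde x)\,x\tilde x']$ is positive semidefinite, and that its range is $U(V)$ for large $N$. Define
\[
\Gamma_{0}=\E[C\Psi C],\qquad\Gamma_{j}=\E\big[(\mathrm{tr}\,C\Psi\tilde C\Psi)^{j-1}C\tilde C\big]\quad(j\in[k]),\qquad\Gamma=\sum_{j=0}^{k}\Gamma_{j}.
\]
For $j\geq1$ we have $\Gamma_{j}=\sum_{p}(\E[p(C)C])^{2}$, where $p$ runs over the ordered products of $j-1$ entries of $\Psi^{1/2}C\Psi^{1/2}$. So $\Gamma$ is positive semidefinite with range $\Phi_{k}(V)$. By interpolation at its nonzero eigenvalues, $P_{\Phi_{k}(V)}$ is a linear combination of powers $\Gamma^{t}$ with $t>2/\varepsilon$. It remains to show that $x_{1}'\Gamma^{t}x_{2}\in\mathcal E$ for such $t$.

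\emph{Step 3: long chains are safe.} Joining two nodes by a \emph{link} will mean inserting the factor $\ell$ between them. The matrices above are represented between two end nodes $i$ and $i'$ as follows.
\begin{itemize}
\item For $\Gamma_{0}$, use one layer with disjoint edges $\{i,y\}$ and $\{\tilde y,i'\}$, and link $y$ to $\tilde y$.
\item For $\Gamma_{j}$, use two layers. The first contains $\{i,y\}$ and the second contains $\{y,i'\}$. Each has $j-1$ further edges on new nodes. Pair these edges across the two layers and link their corresponding endpoints.
\end{itemize}
Place $t$ such pieces in series between the roots, and expand each link into safe diagrams. Since $\E[xx']=I$, this writes $x_{1}'\Gamma^{t}x_{2}$ as a linear combination of values of diagrams.

Each of these diagrams has a skeleton, which is a chain of $q\geq t$ layers. Every skeleton layer is a matching with at most $k$ edges. Consecutive layers share one node, the first and last layers contain the roots, and no other node is shared. The rest of the diagram consists of otherwise disjoint safe diagrams attached to the skeleton by their roots. For a set $J$ of triples, $\omega(J)$ is at least the product of the values of $\omega$ on its skeleton part and on its parts in the attached diagrams. So it suffices to consider a nonempty $J$ inside the skeleton.

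Suppose $J$ meets $q'$ layers, in $j_{1},\ldots,j_{q'}$ edges. Then $\omega(J)=n^{-z}\prod_{s}(Lm^{j_{s}})$, where $z$ counts the roots covered by $J$ and the nodes covered twice. We have $Lm^{j_{s}}\geq nd_{k}$. Also, $z\leq q'$ if $q'<q$, and $z\leq q+1$ if $q'=q$. Hence
\[
\omega(J)\geq\min(d_{k},\,d_{k}^{t}/n)\to\infty.
\]
This proves (\ref{step}).

If $d_{\sq}\geq n^{\varepsilon}$, take $\Gamma=\E[C^{2}]$, which has full rank. Represent it by one layer with the edges $\{i,y\}$ and $\{y,i'\}$. In the calculation above, a layer now contributes $nd_{1}$ or $nd_{\sq}$, and both are at least $n^{1+\varepsilon/2}$. So the chains with $t>2/\varepsilon$ are safe, and $x_{1}'x_{2}\in\mathcal E$.
\end{proof}

\subsection{Proof of Theorem \ref{thmXOR}}
\begin{proof}
Here $m=n^{-\gamma}$, $d_{q}=L/n^{1+q\gamma}$ and $d_{2}=d_{q}n^{(q-2)\gamma}$. Part (a) follows from Theorem \ref{thmAlg}.

For (b), put $\varepsilon=1-(q-2)\gamma>0$, so that $Lm^{q}=o(n)$ and $Lm^{2}=o(n^{2-\varepsilon})$. We simulate the network from $n^{2-\varepsilon/2}$ noisy equations in an unknown $\sigma$. A layer can be generated in two stages. First, declare each pair a \emph{candidate} independently with probability $\rho$. Then draw $(a,c)$ and retain each candidate $\{i,j\}$ with probability $a+cs_{i}s_{j}$.

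\emph{Step 1: special layers.} Draw the candidates. Call a layer \emph{special} if it has at least $q$ candidates, or two candidates with a common node. The expected number of special layers is at most $Lm^{q}+Lm^{2}/n=o(n)$. With probability tending to one, no layer has more than $j_{0}$ candidates, where $j_{0}$ is a constant with $Lm^{j_{0}}\to0$.

Given their sizes, the node sets of the special layers are independent and uniform. A hypergraph formed by $o(n)$ independent uniform sets of bounded size is subcritical: with probability tending to one, its largest component has size $b=O(\log n)$ \citep{schmidt}. Let $\iota(i)$ be the smallest node in the component of $i$. Draw independent uniform signs $\tau_{i}$, and define
\[
s_{i}=\tau_{i}\,\sigma_{\iota(i)}.
\]
Then $s$ is uniform and independent of the candidates. For a candidate $\{i,j\}$ in a special layer, $s_{i}s_{j}=\tau_{i}\tau_{j}$ is known. So these layers can be completed exactly.

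\emph{Step 2: equations in $s$.} Process each index $i$ of an equation independently. If $i=\iota(i)$, replace it by each node of its component with probability $1/b$, and reject with the remaining probability. If $i\neq\iota(i)$, reject. The equation survives with probability $b^{-4}$, and its new indices are then independent and uniform. Multiplying its sign by the four corresponding $\tau$'s gives a noisy equation in $s$.

\emph{Step 3: the other layers.} Keep only the number $j<q$ of candidates in each remaining layer. Given these numbers and the special layers, the candidate sets are independent uniform matchings, and we draw them afresh. For a matching, let $\chi_{1},\ldots,\chi_{j}$ be the products of the labels on its edges, and put $\chi_{S}=\prod_{t\in S}\chi_{t}$. The retention pattern $y\in\{0,1\}^{j}$ must have probability
\[
\E\prod_{t=1}^{j}(a+c\chi_{t})^{y_{t}}(1-a-c\chi_{t})^{1-y_{t}}=\sum_{S\subseteq[j]}p_{S}(y)\chi_{S}.
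\]
Each $p_{S}(y)$ is the mean of $c^{|S|}$ times a polynomial in $a$ of degree $j-|S|$. If $|S|$ is odd, then $c^{|S|}$ is a constant multiple of $c$ and $j-|S|\leq q-2$, so $p_{S}=0$. Moreover, $p_{\emptyset}(y)\geq3^{-j}$ and $|p_{S}(y)|\leq4^{-q|S|}$. For $S\neq\emptyset$, we have $\sum_{y}p_{S}(y)=0$.

Choose $S$ uniformly among the $2^{j-1}$ even subsets of $[j]$. Take the endpoints of the edges in $S$ from $|S|/2$ fresh equations in $s$, and draw the other endpoints uniformly. Repeat this with the same $S$ until all $2j$ endpoints are distinct. The matching is then uniform and independent of $S$. Let $\xi$ be the product of the signs of the equations used. Given $s$, $S$ and the matching, its mean is $2^{-|S|/2}\chi_{S}$. Now draw $y$ with probability
\[
p_{\emptyset}(y)+\mathbf 1\{S\neq\emptyset\}\,2^{j-1+|S|/2}\,p_{S}(y)\,\xi.
\]
This is a probability distribution, because the second term sums to zero over $y$ and has absolute value at most $4^{j}4^{-2q}\leq3^{-j}$. Averaging over $\xi$ and $S$ gives exactly the required law of $y$.

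\emph{Step 4: conclusion.} Only layers with at least two candidates use equations, and their expected number is at most $Lm^{2}$. The simulation thus uses $O_{P}(n^{2-\varepsilon}\log^{4}n)$ equations. With probability tending to one it finishes within $n^{2-\varepsilon/2}$ equations, in polynomial time.

Given an estimate $\hat s$ from the simulated network, put $\hat\sigma_{i}=\tau_{i}\hat s_{i}$. All but $o_{P}(n)$ nodes satisfy $\iota(i)=i$, so $\hat\sigma'\sigma=\hat s's+o_{P}(n)$. Conjecture \ref{conjXOR} now gives $\E|\hat s's|=o(n)$.
\end{proof}

\end{document}
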